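# The Knotting-Unknotting Game on Algebraic and Twin-Reducible Shadows

Claude

*Autonomous unpublished manuscript*

## 1. Four crossings and a polynomial

Draw the usual figure-eight knot without indicating which strand is on top at any crossing. This *shadow* consists of two clasps. Ursula and King Lear alternately choose a crossing and resolve it. Ursula wins if they end with the unknot, and King Lear wins otherwise.

If King Lear starts, Ursula answers each move in the same clasp so that the clasp pulls apart. If Ursula starts, King Lear answers so that it holds. Let $x,x'$ and $y,y'$ be the crossing signs in the two clasps. The coefficient of $z^2$ in the Conway polynomial of the final knot is
$$a_2=\tfrac14(x+x')(y+y'),$$
and King Lear has made this nonzero. So the second player wins, and a quadratic polynomial is all the knot theory King Lear needs.

The game is *To Knot or Not to Knot*, from *A Midsummer Knot's Dream* by Henrich, MacNaughton, Narayan, Pechenik, Silversmith and Townsend. The widest solution I know is in Will Johnson's thesis *Combinatorial Game Theory, Well-Tempered Scoring Games, and a Knot Game* (§13.5) and its companion paper. It covers connected sums of rational shadows. Ursula wins in both orders of play when every summand is, up to kinks, an "odd-even" shadow. Otherwise the player who moves last wins. Part of the proof is a computer check.

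We extend this solution to the *twin-reducible* shadows, defined in Section 3. They include all algebraic (arborescent) knot shadows, hence all pretzel and Montesinos shadows. They also include every shadow that can be undone by removing monogons and bigons, and they are closed under connected sum.

- **Theorem 6.1** determines the winner and the game value of every twin-reducible shadow. Ursula wins in both orders exactly when each component of the interlacement graph is a threshold graph. Otherwise the last player wins. No computer is used.
- **Theorem 7.3** shows that nothing so simple holds once some crossings of these shadows are resolved. Such positions realize every Boolean function. Consequently all seventy Boolean game values occur, as Johnson conjectured at the end of his thesis, and deciding the winner is PSPACE-complete.

I do not solve the game on arbitrary shadows. Section 8 gives two partial results about those that remain.

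## 2. Some facts about shadows and values

All shadows are knot shadows on the sphere. A *pseudodiagram* is a shadow with some crossings resolved. The *interlacement graph* $G(T)$ has the crossings of $T$ as vertices, with $u$ adjacent to $v$ when the curve visits them in the order $u,v,u,v$. We describe a resolution by its crossing signs $x_v=\pm1$, and write $K(x)$ for the knot.

**Fact 2.1** (Gauss; see Rosenstiehl). *In $G(T)$ every degree is even, and two nonadjacent vertices have an even number of common neighbors.*

*Proof.* Two closed curves on the sphere cross an even number of times. Apply this to the two loops at a crossing. For nonadjacent $u,v$, apply it to the loop at $u$ avoiding $v$ and the loop at $v$ avoiding $u$. ∎

The next fact is a form of the Polyak–Viro formula.

**Fact 2.2.** *There is a constant $c(T)$ such that*
$$4a_2(K(x))=c(T)+\sum_{uv\in E(G(T))}x_ux_v .$$

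*Proof.* By the skein relation, changing $x_v$ from $-1$ to $1$ increases $a_2$ by the linking number of the oriented smoothing at $v$. This linking number is half the sum of the signs of the neighbors of $v$. So both sides change equally. ∎

We also use Johnson's classification of *Boolean games*. These are games whose length has fixed parity and which end in a win for one player. Let
$$U=\{0,\tfrac14,\tfrac38,\tfrac12,\tfrac12{*},\tfrac58,\tfrac34,1\},$$
added and ordered as partizan games. Its only incomparable elements are $\frac12$ and $\frac12{*}$. Let $a\cup b$ be the greatest element of $U$ that is $\le a+b$, and let $a\cap b$ be the least that is $\ge a+b-1$.

**Fact 2.3** (Johnson's thesis, §12.3).

**(a)** *A Boolean game is classified by its parity and two elements $u^-\le u^+$ of $U$. There are 35 such pairs, hence 70 values. Adding an irrelevant move, such as a kink, changes only the parity.*

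**(b)** *In an even game, Ursula wins going second iff $u^-=0$, and King Lear wins going second iff $u^+=1$. In an odd game the respective conditions are $u^+\le\frac12$ and $u^-\ge\frac12$.*

**(c)** *Play two games side by side. If King Lear needs to win just one, the values $u^\pm$ combine by $\cup$. If he needs both, they combine by $\cap$.*

**(d)** *A one-move game has $u^\pm=\frac12{*}$ if the mover wins, and $u^\pm=\frac12$ if the mover loses.*

## 3. Twins

Two vertices $a,b$ are *twins* if they have the same neighbors outside $\{a,b\}$. They may or may not be adjacent. The corners of a bigon are twins, and in general twins form a bigon after a flype unless both are nugatory.

**Lemma 3.1.** *If $a,b$ are twins in $G(T)$, there is a shadow $T'$ with $G(T')=G(T)-\{a,b\}$ such that every resolution of $T$ with $x_a=-x_b$ gives the same knot as its restriction to $T'$. If $G(T)$ has no edges, every resolution is trivial.*

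*Proof.* An isolated vertex is a nugatory crossing. Turning over one side removes it, whatever its sign. This preserves the other signs and the order in which the other crossings are visited. That handles edgeless graphs and isolated twins.

Otherwise, cut the parametrizing circle as $aI_1bI_2aI_3bI_4$ or $aI_1bI_2bI_3aI_4$. Every other crossing is interlaced with both or neither of $a,b$. So the images $X$ of $I_1\cup I_3$ and $Y$ of $I_2\cup I_4$ meet only at $a$ and $b$, where each occupies two consecutive half-edges.

The plane graph $X$ is connected. The arcs $I_2$ and $I_4$ lie in one face of $X$. In the first case this is because they leave $a$ side by side. In the second they intersect, since $a$ is not isolated. Thus $T$ is a closed row consisting of $a$, a tangle, $b$, and another tangle.

The net flow of the oriented strands along the row is constant. So the strands are parallel at both $a$ and $b$, or at neither, and opposite signs mean opposite half-twists. Turning over the first tangle cancels these half-twists, preserving the other signs and their order. ∎

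**Definition 3.2.** A graph is *twin-reducible* if repeatedly deleting pairs of twins can make it edgeless. A shadow is twin-reducible if its interlacement graph is.

Connected sums correspond to disjoint unions, so they preserve this property. A shadow that can be undone by removing monogons and bigons is twin-reducible, because a monogon is an isolated vertex.

An *algebraic* shadow is the closure of a tangle built from single crossings by horizontal and vertical sums. By induction, such a tangle with no closed component can be reduced to at most one crossing by removing monogons and bigons. So algebraic knot shadows are twin-reducible.

There are many others. Take any connected plane graph, subdivide each edge of a spanning tree, and double each remaining edge. The shadow with this checkerboard graph can be undone by removing bigons. Its checkerboard graph can have any planar minor, whereas that of an algebraic shadow has no $K_4$ minor.

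**Lemma 3.3.** *Deleting any twin pair $p$ from a twin-reducible graph $G$ leaves a twin-reducible graph.*

*Proof.* This is clear if $G$ is edgeless. Otherwise let $q$ be the first pair in a reduction. If $p$ meets $q$, then $G-p\cong G-q$, since exchanging twins is an automorphism. If not, $G-q-p$ is twin-reducible by induction, and $q$ is a twin pair of $G-p$. ∎

Ito and Takimura prove the corresponding statement for monogons and bigons. The next lemma is the pairing strategy of Henrich et al. and Johnson. Giambrone and Murphy combine it with flypes in their game on links.

**Lemma 3.4.** *Ursula wins on a twin-reducible shadow if she moves last.*

*Proof.* Fix the pairs of a reduction. Whenever King Lear opens a pair, she gives its other member the opposite sign. Otherwise she resolves an unpaired crossing. One is available, because an odd number of crossings remain on her turn. Lemma 3.1 shows that the result is trivial. ∎

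## 4. Tame shadows

A vertex is *dominating* if it is adjacent to all the others. A *threshold graph*, in the sense of Chvátal and Hammer, is built from one vertex by repeatedly adding an isolated or a dominating vertex. Its induced subgraphs are threshold graphs. So none of them is a four-vertex path, a four-cycle, or two disjoint edges.

**Definition 4.1.** A graph is *tame* if every component is a threshold graph. A shadow is tame if its interlacement graph is.

A *chain* is a graph listed as $r,P_1,\dots,P_k$, where $r$ is a vertex called the *root* and each $P_i$ is a pair of one of two kinds. The vertices of a *joined* pair are adjacent to each other and to everything earlier. The vertices of a *loose* pair are adjacent neither to each other nor to anything earlier.

Each $P_i$ is a twin pair. The three vertices of $\{r\}\cup P_1$ are mutual twins, so any of them can serve as the root.

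**Lemma 4.2.** *A connected threshold graph with even degrees is a chain, and $P_k$ is joined if $k\ge1$.*

*Proof.* The graph has a dominating vertex, so its order is odd. Consider any threshold graph of odd order at least three with even degrees. If it has an isolated vertex, the remainder has even order and even degrees. The remainder then has no dominating vertex, so it has an isolated one. If instead the graph has a dominating vertex, the remainder has odd degrees, so it has a dominating vertex too. In either case delete the two vertices and continue. ∎

**Lemma 4.3.** *Ursula wins on a tame shadow whoever starts, even if King Lear may pass.*

*Proof.* She keeps the graph a disjoint union of chains in which only roots have been resolved, deleting oppositely signed twins as Lemma 3.1 permits.

If King Lear has just resolved a member of some $P_i$, she gives the other member the opposite sign and deletes $P_i$. Otherwise she resolves a root, if one is unresolved. If none is, she takes a chain with first pair $\{y,y'\}$, sets $x_y=-x_r$, deletes $\{r,y\}$, and makes $y'$ the root. At the end the graph is edgeless. ∎

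## 5. The remaining shadows

Following Johnson's plan, we reduce to a finite list and then treat the list. Here both steps take place in the graph.

A dash between two sets of vertices means that all edges between them are present. Let $X,X'$ be nonadjacent pairs, $Y,Z$ adjacent pairs, and $A,B$ triangles. Lower-case letters are single vertices. Define:

- $\Gamma_1=X-X'$.
- $\Gamma_2=r-Y-Z-s$.
- $\Gamma_3=K_{3,3,1}$, the complete tripartite graph.
- $\Gamma_4=r-Y-X-Z-s$.
- $\Gamma_5=X-Y-Z-X'$, with one more vertex $m$ adjacent to $Y\cup Z$.
- $\Gamma_6=A-Z-B$, with one more vertex $w$ adjacent to $Z$.

**Lemma 5.1.** *Let $G$ be a connected graph that satisfies the conclusions of Fact 2.1 and is not tame. Suppose that $G$ has a twin pair, and that deleting any twin pair makes it tame. Then $G$ is one of $\Gamma_1,\dots,\Gamma_6$.*

*Proof.* For a twin pair $p=\{a,b\}$, put $H=G-p$, and let $N$ be the set of neighbors of $a$ in $H$. Then $H$ has even degrees, its components are chains, and $N$ meets each of them. Call a component *big* if it is not a single vertex.

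A twin pair of $H$ is a twin pair of $G$ unless it is *split*, meaning that exactly one member lies in $N$. In each big component choose the root so that $P_1$ is not split. Note also that every induced four-vertex path of $G$ must meet every twin pair of $G$.

*Case 1: $G$ has two dominating vertices.* Take them as $p$. Since $G$ is not threshold, $H$ has at least two big components. Deleting any twin pair of $H$ must leave at most one. So $H$ consists of two triangles and at most one single vertex. The degree of $a$ is even, so that vertex is present, and $G=\Gamma_6$.

*Case 2: Case 1 fails, but $G$ has adjacent twins.* Take them as $p$, so that $|N|$ is odd. A dominating vertex of $H$ must lie in $N$, since otherwise it and $a$ would have $|N|$ common neighbors. If $H$ were connected, we would therefore be in Case 1. So $H$ is disconnected. It has a big component, because $p$ is not dominating.

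For every big component $C$, we claim that
$$N\cap C=P_1\qquad\text{or}\qquad N=V(H)\setminus P_1. \tag{1}$$
The graph $C-P_1$ is connected. If it misses $N$, the first alternative holds. Otherwise $G-P_1$ is connected and tame, so it has two dominating vertices. These must be $a$ and $b$, because $H-P_1$ is disconnected. Since Case 1 fails, the second alternative follows.

Suppose the second alternative holds for some $C$. Fact 2.1, applied to $a$ and $x\in P_1$, shows that $P_1$ is loose, so $k\ge2$. Another big component could not satisfy (1). Thus the other components are single vertices. Their number is positive, and it is even because $|N|$ is odd.

Take one of them, $w$, and take $y\in P_k$. The induced path $x,y,a,w$ meets every twin pair. This forces $k=2$ and exactly two single vertices, so $G=\Gamma_5$.

Now suppose the first alternative holds for every big component. The number of single vertices is then odd. Let $w$ be one, let $C$ be big, and take $x\in P_1$. If $P_1$ is joined, then $w,a,x,r$ is an induced path. If $P_1$ is loose, then $w,a,x,y$ is one, for $y\in P_k$.

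No pair of any chain is split. So $H=C\sqcup\{w\}$, with $k=1$ in the joined case and $k=2$ in the loose case. These give $\Gamma_2$ and $\Gamma_4$.

*Case 3: $G$ has no adjacent twins.* Take any twin pair $p$. If $H$ is edgeless, then $G=K_{2,2j}$, and minimality gives $\Gamma_1$.

Otherwise let $C$ be big. All its joined pairs are split, so $P_1$ is loose, $k\ge2$, and $C-P_1$ meets $N$. Hence $G-P_1$ is connected and has two dominating vertices. Neither is $a$ or $b$. It follows that $H=C$, and that two vertices of $N$ dominate $C-P_1$.

Suppose $k\ge3$. If $P_{k-1}$ were joined, then $P_{k-1}\cup P_k$ would consist of four adjacent mutual twins, two of which would be twins in $G$. So $P_{k-1}$ is loose. But then only the vertices of $P_k$ dominate $C-P_1$, and $P_k$ is split, a contradiction.

Thus $k=2$, and the two dominating vertices are $r$ and some $y\in P_2$. Finally $P_1\subseteq N$, since otherwise $y$ would be the only common neighbor of $a$ and a vertex of $P_1$. This gives $\Gamma_3$. ∎

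King Lear will win on these graphs by making $a_2$ nonzero. A *board* is a graph with an integer weight $h_v$ at each vertex. Given a constant $c$, the players assign signs to the variables of
$$f=c+\sum_v h_vx_v+\sum_{uv\in E}x_ux_v .$$
Playing $v$ with sign $t$ deletes $v$, adds $t$ to the weights of its neighbors, and adds $th_v$ to $c$.

Call a board *winning* if, for every $c$, King Lear can force $f\ne0$ when he moves last. An odd board is winning if some option is. A nonempty even board is winning if all its options are. Negating all weights preserves the property.

To show that a board is winning, we may also *cancel* two twins of equal weight and show that the smaller board is winning. King Lear answers a move on either twin with the opposite sign on the other, which changes only the constant. He moves last, so he never has to open the pair.

**Lemma 5.2.** *With three variables left and King Lear to move, he can force $f\ne0$ unless, up to naming the variables, $f$ is*
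$$0,\qquad (x\pm1)(y\pm1),\qquad\text{or}\qquad 1+xy+yz+zx,$$
*where the two signs are independent. In particular, a three-vertex board is winning if it is a path, is a triangle with a nonzero weight, has an isolated vertex of nonzero weight, or has a weight of absolute value at least two.*

*Proof.* Suppose $f\ne0$ at two points that differ in exactly two coordinates. King Lear plays their common coordinate, and can reach one of them after any reply.

Otherwise $f$ is nonzero at no more than one point of each parity. There is no cubic term, so $xyzf$ sums to zero over the cube. Hence either $f=0$, or $f$ is supported on two adjacent or antipodal points and has equal values there. As the quadratic coefficients are $0$ or $1$, this leaves the polynomials listed. ∎

We now write weights in place of vertices, with parentheses for a clique and brackets for an independent set. The letter $d$ denotes an extra isolated vertex of weight zero.

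**Lemma 5.3.** *The following boards are winning.*

**(a)** $(h,h,h',h')$, *for $h\ne h'$.*

**(b)** $1-[1,1,1]$, *with $d$.*

**(c)** $(1,1)-(k,k)-0$, *for any $k$.*

**(d)** $1-1-(1,1)-0$.

**(e)** $(1,-1,-1,-1)$, *with $d$.*

**(f)** $(0,0,0)-(1,1)-0$, *with $d$.*

*Proof.* We use Lemma 5.2 whenever three vertices remain.

**(a)** Every option is a triangle whose weights are not all equal.

**(b)** King Lear plays the center with $+$. Every reply leaves an isolated vertex of weight $2$.

**(c)** If $k\ne0$, cancel the first pair. If $k=0$, he plays the last vertex with $-$, reaching (a).

**(d)** He plays the second vertex with $+$, leaving an isolated $2$ and a triangle $(2,2,0)$. Any reply leaves one of these intact.

**(e)** If $c\ne0$, he plays $d$. The only reply that makes all weights zero has constant $c+1\ne1$. If $c=0$, he plays the vertex of weight $1$ with $-$, leaving $(-2,-2,-2)$ and $d$, with constant $-1$. The only reply that makes all weights smaller than two in absolute value leaves $xy-x-y-3$. This is not exceptional.

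**(f)** He plays the right-hand $0$ with $+$, leaving $(0,0,0,2,2)$ and $d$. If Ursula plays $d$, cancel two zeros. If she plays a zero of the clique, he plays $d$ and reaches (a). If she plays a $2$ with $-$, we have (e). If she plays it with $+$, cancel two vertices of $(1,1,1,3)$, keeping the $3$. ∎

**Lemma 5.4.** *Give $\Gamma_i$ zero weights, and add $d$ if its order is odd. The resulting board is winning.*

*Proof.* Ursula starts, and we may assume that she uses the sign $+$. We list her moves up to symmetry. Parenthesized letters refer to Lemma 5.3.

**$\Gamma_1$.** Every option is a path.

**$\Gamma_2$.** Playing $r$ gives (c), and playing in $Y$ gives (d).

**$\Gamma_3$.**

- If she plays the singleton part, cancel two vertices of one triple to get (b).
- If she plays in a triple, cancel the rest of that triple to get (b).
- If she plays $d$, King Lear plays the singleton. After her reply, cancel two vertices of the untouched triple, leaving a path.

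**$\Gamma_4$.**

- If she plays in $Y$, cancel $Z$ to get (b).
- If she plays $r$, he plays $s$ with $-$, giving $(1,1)-[0,0]-(-1,-1)$. After a reply in an end pair, cancel the other end pair to leave a path. After a reply in the middle, one end pair has weights $\pm2$. Cancel the other.
- If she plays in $X$, he plays its other vertex with $+$, leaving two triangles $(0,2,2)$. She replies in one, and he plays the $0$ of the other with $+$. Her next move leaves either the edge $(3,3)$ or an isolated vertex of weight $2$ or $4$.

**$\Gamma_5$.**

- If she plays in $Y$, cancel $Z$ and $X'$ to get (b).
- If she plays in $X$, cancel $X'$ to get (f).
- If she plays $m$ or $d$, he plays the other with $+$, giving $[0,0]-(1,1)-(1,1)-[0,0]$. After a reply in $Y$, cancel $Z$ and $X'$ to leave a path. After a reply in $X$, cancel $X'$ to get (c). The other replies are symmetric.

**$\Gamma_6$.**

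- If she plays in $Z$, cancel two vertices of each triangle to get (b).
- If she plays in $A$, cancel the rest of $A$ to get (f).
- If she plays $w$ or $d$, he plays the other with $+$, giving $(0,0,0)-(1,1)-(0,0,0)$. After a reply in $Z$, cancel two vertices of each triangle to leave a path. After a reply in a triangle, cancel two vertices of the other triangle to get (c) or its negative. ∎

## 6. The value of a twin-reducible shadow

**Theorem 6.1.** *Let $T$ be a twin-reducible knot shadow, for example a connected sum of algebraic knot shadows. Then*
$$(u^-(T),u^+(T))=\begin{cases}(0,0)&\text{if every component of }G(T)\text{ is a threshold graph},\\(0,1)&\text{otherwise.}\end{cases}$$
*In the first case Ursula wins whoever starts. In the second case, the first player wins if the number of crossings is odd, and the second player wins if it is even.*

*Proof.* The outcomes follow from the values by Fact 2.3(b). To compute the values, add a kink if necessary so that the number of crossings is even. Lemma 3.4 then gives $u^-=0$.

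Suppose $T$ is tame. Place beside it a one-move game lost by the mover, and require Ursula to win both. Going second, she always has a move in $T$, since an even number of moves remain on her turn. She treats King Lear's move in the extra game as a pass, and wins by Lemma 4.3. Hence $u^+(T)\cup\frac12\le\frac12$. Since $\frac14\cup\frac12=\frac34$, this forces $u^+(T)=0$.

Suppose $T$ is not tame. Delete twin pairs from $G(T)$ for as long as this can be done without making it tame, and call the result $G$. By Lemmas 3.1 and 3.3, it is a twin-reducible interlacement graph. So it has a twin pair, and deleting that pair makes it tame.

The pair cannot consist of isolated vertices, so it lies in one component. That component is the only one that is not threshold. The rest of $G$ contains no twin pair, so by Lemma 4.2 it is at most one vertex.

By Lemmas 5.1 and 5.4, the zero-weight board on $G$ is winning. It was obtained by cancellations, so the zero-weight board on $G(T)$ is winning too. By Fact 2.2, King Lear, going second, can force $a_2\ne0$. Therefore $u^+=1$. ∎

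Lemma 3.3 lets us test twin-reducibility greedily, and threshold graphs can also be recognized greedily. So both the hypothesis and the answer can be computed in polynomial time.

## 7. Partly resolved shadows

We now turn a Boolean formula into a pseudodiagram. Encoding monotone conditions by commutators is familiar from Brunnian links and from the picture-hanging puzzles of Demaine et al. Askitas and Kalfagianni use Brunnian constructions to make knots that are untied by every nonempty subset of specified crossing changes. The link between commutators and Vassiliev invariants used below is Stanford's. Our construction must also let one crossing represent both a variable and its negation.

Let $\varphi$ be a disjunction of $M$ terms in $n$ variables. Term $j$ is a conjunction of $m_j\ge1$ literals in distinct variables. Put $k_j=j(n+1)$ and $N=4n+2k_M+1$.

Place points $0,\dots,N$ in a row in a horizontal plane, and erect a vertical strand on each. Below the plane, join $0$ to $1$, $2$ to $3$, and so on. At the top, join $1$ to $2$, $3$ to $4$, and so on, and join $N$ to $0$ by an outer arc. Seen from the front, this is a crossingless unknot.

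For $1\le i\le n$, insert an unresolved crossing between strands $4i-1$ and $4i$, just below the plane. It forms a kink whose loop consists of those two strands and their top arc. Its two resolutions are the truth values of variable $i$. One lower arc now joins $4i-2$ to $4i$.

Let $F$ be the fundamental group of the plane minus $\{1,\dots,N\}$, based at $0$. It is free on meridians $\mu_1,\dots,\mu_N$. For $w\in F$, replace strand $0$ by a strand whose horizontal position traces $w$ as it rises. Write $K_x(w)$ for the resulting knot under the assignment $x$. Every $K_x(1)$ is trivial.

Let $\ell$ be a literal in variable $i$. When $\ell$ is false, the lower arc from $4i-2$ to $4i$ can be pushed up into the plane. It becomes an arc $\alpha_\ell$ passing in front of or behind $4i-1$, according to the resolution. Let $y_\ell\in F$ run along the front of the row, once around $\alpha_\ell$, and back. In homology,
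$$y_\ell=\mu_{4i-2}+\mu_{4i}.$$
Choose $y_\ell$ to avoid the arcs belonging to other variables. Choose the $\mu_p$ with $p\ge4n+2$ to avoid all the arcs.

For term $j$, list the loops $y_\ell$ of its literals, followed by $k_j-m_j$ distinct meridians $\mu_p$ with $p\ge4n+2$, all in left-to-right order. Let $w_j$ be the iterated commutator of this list, bracketed by repeated halving. It has $O(k_j^2)$ letters.

**Lemma 7.1.** *If term $j$ is false at $x$, then $K_x(w_jw)=K_x(w)$ for every $w$.*

*Proof.* Let $\ell$ be a false literal of the term, in variable $i$. Push the lower arc to $\alpha_\ell$, and keep raising it past the heights occupied by $w_j$. Nothing obstructs it, because $w_j$ avoids $\alpha_\ell$.

At those heights the punctures $4i-2$ and $4i$ are now absent. So $y_\ell$ is null-homotopic there, and hence so is $w_j$. Straighten that part of strand $0$ and lower the arc again. ∎

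To detect knottedness we use two published results. Chmutov, Duzhin and Lando showed that the chromatic polynomial $\chi(t)$ of the intersection graph of a chord diagram satisfies the four-term relation. Its linear coefficient $W$ vanishes on disconnected graphs, so $W$ also satisfies the one-term relation in each degree $e\ge2$. Kontsevich's theorem then gives a Vassiliev invariant $v_e$ of order $e$ that equals $W$ on singular knots with $e$ double points. Normalize it to vanish on the unknot.

Let $I$ be the augmentation ideal of $\mathbb Z[F]$, and extend functions of $w$ linearly to $\mathbb Z[F]$. A factor $\mu_p-1$ represents a double point between strands $0$ and $p$, up to a sign depending only on $p$. So elements of $I^k$ represent combinations of singular knots with $k$ double points.

**Lemma 7.2.** *If term $j$ is true at $x$, then $v_{k_j+m_j}(K_x(w_j))=\pm1$.*

*Proof.* Write $k,m$ for $k_j,m_j$. Let $V(w)$ be the value of $v_{k+m}$ on $K_x(w)$ with the term's $m$ crossings made into double points. Changing any nonempty set of these crossings falsifies the term. So Lemma 7.1 gives
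$$V(w_j-1)=\pm v_{k+m}(K_x(w_j)).$$

The function $V$ vanishes on $I^{k+1}$. The identity
$$[g,h]-1=\big((g-1)(h-1)-(h-1)(g-1)\big)g^{-1}h^{-1}$$
shows that $w_j-1\in I^k$. It also shows that, modulo $I^{k+1}$, this element is the corresponding ring commutator of the elements $y_\ell-1$ and $\mu_p-1$. Moreover,
$$y_\ell-1\equiv(\mu_{4i-2}-1)+(\mu_{4i}-1)\pmod{I^2}.$$

Expand the commutator. A monomial using $\mu_{4i-2}-1$ leaves the chord of kink $i$ isolated, so it contributes zero. Every remaining monomial has $k$ chords from strand $0$ to the same $k$ distinct strands. Each of its $m$ kink chords crosses exactly one of these, and multiplies $\chi$ by $t-1$.

Consider the signed sum of the chromatic polynomials of the graphs on the $k$ main chords. We claim that it is $\pm t$, by induction on the bracketing. A single letter gives $t$.

In a bracket $AB-BA$, all strands of $A$ precede all strands of $B$ along the knot. So one product gives disjoint unions of graphs, and the other gives complete joins. Disjoint union multiplies chromatic polynomials. Join is the bilinear operation taking the falling factorials $(t)_r,(t)_s$ to $(t)_{r+s}$. The signed sum is therefore
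$$\pm\big(t^2-t(t-1)\big)=\pm t.$$

Thus $V(w_j-1)$ is the linear coefficient of $\pm t(t-1)^m$, which is $\pm1$. ∎

**Theorem 7.3.** *From a formula $\varphi$ in disjunctive normal form with $n$ variables, one can construct in polynomial time a pseudodiagram with exactly $n$ unresolved crossings whose resolution $x$ is knotted if and only if $\varphi(x)$ is true. Its underlying shadow is twin-reducible.*

*Proof.* Discard contradictory terms and repeated literals, and replace an empty term by a variable or its negation, as two terms. Now use the word $w=w_1\cdots w_M$. If $\varphi(x)$ is false, Lemma 7.1 removes the factors one at a time, leaving the unknot.

Otherwise let $j$ be the first true term. Then $K_x(w)=K_x(w_j\cdots w_M)$, and
$$w_j\cdots w_M-w_j\in I^{k_j+n+1}.$$
Since $m_j\le n$, the invariant $v_{k_j+m_j}$ has the same value on $K_x(w)$ as on $K_x(w_j)$. That value is nonzero by Lemma 7.2.

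The diagram has polynomial size. Apart from the kinks, all its crossings come from strand $0$ moving back and forth across the vertical strands. While any of these remain, some strand is crossed twice in succession, forming a bigon. Removing bigons therefore leaves only the kinks. ∎

**Corollary 7.4** (Johnson's conjecture). *All seventy Boolean values occur as positions of To Knot or Not to Knot, even on twin-reducible shadows.*

*Proof.* By Theorem 7.3, it suffices to realize them by games in which the players alternately set the variables of a Boolean function. By Fact 2.3(c), the realizable pairs $(u^-,u^+)$ are closed under $\cup$ and $\cap$. An unused variable changes the parity.

A single variable gives $(\frac12{*},\frac12{*})$. The exclusive-or of two variables gives $(0,1)$. Johnson's thesis (§13.6) exhibits a seven-variable function, built from projective Hex, whose game is a second-player win. By Fact 2.3(b), this gives $(\frac12,\frac12)$.

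All diagonal pairs follow, since
$$0=\tfrac12\cap\tfrac12,\qquad \tfrac14=\tfrac12\cap\tfrac12{*},\qquad \tfrac38=\tfrac34\cap\tfrac12{*},$$
$$1=\tfrac12\cup\tfrac12,\qquad \tfrac34=\tfrac12\cup\tfrac12{*},\qquad \tfrac58=\tfrac14\cup\tfrac12{*}.$$
Next, $(a,a)\cup\big((0,1)\cap(b,b)\big)=(a,a\cup b)$. This supplies all the pairs except five, which are obtained as follows:
$$
\begin{aligned}
(\tfrac14,\tfrac38)&=(\tfrac34,1)\cap(\tfrac38,\tfrac38), &
(\tfrac14,\tfrac12{*})&=(\tfrac12,1)\cap(\tfrac12{*},\tfrac12{*}),\\
(\tfrac38,\tfrac12)&=(\tfrac58,\tfrac34)\cap(\tfrac34,\tfrac34), &
(\tfrac38,\tfrac12{*})&=(\tfrac34,1)\cap(\tfrac12{*},\tfrac12{*}),\\
(\tfrac12,\tfrac58)&=(\tfrac14,\tfrac38)\cup(\tfrac14,\tfrac14).
\end{aligned}
$$
∎

**Corollary 7.5.** *Deciding who wins on a given pseudodiagram is PSPACE-complete, even when the underlying shadow is twin-reducible.*

*Proof.* The game has linear length, and unknot recognition is in NP by Hass, Lagarias and Pippenger. So the problem is in PSPACE.

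Schaefer proved PSPACE-completeness of the following game on a disjunctive normal form without negations. The players alternately choose variables, the first making them true and the second making them false. The first wins if the formula ends up true. By monotonicity, allowing either player to use either truth value does not change the winner. Apply Theorem 7.3, with King Lear moving first. ∎

## 8. Remarks on arbitrary shadows

Johnson showed that adding a bigon cannot hurt the last player. When that player is Ursula, it cannot help her either.

**Theorem 8.1.** *Let $T$ be any knot shadow, and let $T'$ be obtained by deleting twins as in Lemma 3.1. When Ursula moves last, $T$ and $T'$ have the same winner.*

*Proof.* The winner on $T'$ follows the same strategy on $T$, answering a move on a twin with the opposite sign on the other. This works unless King Lear has to open the pair at the very end.

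In that situation let $K_s$ be the knot obtained when the two signs sum to $s$. His strategy has made $K_0$ nontrivial. It suffices to show that $K_2$ or $K_{-2}$ is nontrivial, since he can then play the corresponding sign. For isolated twins the three knots coincide.

Otherwise the proof of Lemma 3.1 shows that they differ by full twists in one ball. By the Montesinos trick, their double branched covers are Dehn fillings $Q(\alpha+s\beta)$ of one manifold $Q$, where $\alpha,\beta$ is a basis for the homology of the boundary torus.

Suppose both $K_{\pm2}$ are trivial. Gordon and Luecke proved that a knot exterior with two distinct $S^3$ fillings is a solid torus, so $Q$ is one. Its meridian $\mu$ has intersection number $\pm1$ with both $\alpha+2\beta$ and $\alpha-2\beta$. These numbers differ by $4\,\mu\cdot\beta$, so $\mu\cdot\beta=0$ and $\mu\cdot\alpha=\pm1$.

Hence the double branched cover of $K_0$ is $S^3$. By Waldhausen's theorem $K_0$ is trivial, a contradiction. ∎

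Some hypothesis on the shadow is needed in Theorem 6.1. Johnson found by computer an eight-crossing shadow on which King Lear wins in both orders. A greedy argument in the manner of Erdős and Selfridge gives more.

**Theorem 8.2.** *If a knot shadow $T$ has $n$ crossings and $|c(T)|>n/2$, then King Lear wins whoever starts.*

*Proof.* Suppose $c(T)>0$; the other case is symmetric. King Lear always plays a vertex with $|h_v|$ maximal, using the sign that raises the constant by $|h_v|$. Afterwards all weights have absolute value at most $|h_v|+1$. So his move and Ursula's reply together lower the constant by at most one.

An opening move by Ursula does not change the constant, since all weights start at zero. The final value of $4a_2$ is therefore at least $c(T)-n/2>0$. ∎

Evaluating Fact 2.2 on a descending diagram shows, by Polyak's formula, that $2c(T)$ is the *defect* of the curve. Chang and Erickson (Lemma 4.2) show that the standard $p$-braid shadow of the $(p,ap+1)$ torus knot has defect $2a\binom{p+1}{3}$. It has $(p-1)(ap+1)$ crossings, so King Lear wins in both orders whenever $ap(p-2)>3$.

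I know of no shadow that fails to be twin-reducible and on which Ursula wins in either order. If there is none, Theorem 6.1 describes all her wins. I have not proved this.
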